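# Convolutional Residual Networks on Manifolds: Optimal Approximation under an Exact Ambient Lipschitz Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks approximate smooth functions on a $d$-dimensional manifold in $\mathbb R^D$ at a rate governed by $d$. These guarantees, including those in Sobolev norms, concern points of the manifold, while an adversarial perturbation is free to leave it. We ask how large a network must be if it is also required to have, on all of $\mathbb R^D$, the smallest Euclidean Lipschitz constant that the target allows. We prove that this requirement costs only logarithmic factors. Convolutional residual networks with $M$ blocks and $J$ channels meet it exactly, and approximate $W^{\alpha,\infty}$ targets in the $W^{k,\infty}$ norm, $k\in\{0,1\}$, at the rate $(MJ)^{-2(\alpha-k)/d}$ up to logarithms. This rate is optimal even without the constraint. The result covers all $d,\alpha\ge2$, with an arbitrarily small loss in the exponent when $d=\alpha=2$. The proof constructs a Lipschitz extension that can be evaluated anywhere from a small part of the data.

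## 1 Introduction

Two ideas are often used to explain the behavior of deep networks. Data lie on a low-dimensional manifold, which keeps approximation affordable. A small Lipschitz constant limits the effect of input perturbations, which gives robustness.

Liu et al. (2022) study both for convolutional residual networks (ConvResNets). On a hypercube, they derive Lipschitz and adversarial risk bounds from approximation in $W^{1,\infty}$. On a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$, they obtain the rate $(\tilde M\tilde J)^{-(\alpha-k)/d}$ in $W^{k,\infty}(\mathcal M)$, with about $\tilde M$ blocks and $\tilde J$ channels. The two results do not combine, because a norm on $\mathcal M$ does not see normal directions. For example, if $\mathcal M$ lies in the hyperplane $x_1=0$, any multiple of $\mathrm{ReLU}(x_1)$ can be added to the network without changing its error.

There is a natural benchmark for the behavior off the manifold. Let $\Lambda$ be the Lipschitz constant of the target $f:\mathcal M\to\mathbb R$ for the Euclidean distance. No extension of $f$ has a smaller constant, and the extension of McShane (1934),
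$$x\mapsto\min_{y\in\mathcal M}\{f(y)+\Lambda|x-y|\},$$
attains it. In this paper, we ask whether a network of the optimal intrinsic size can attain it too.

**Theorem 1 (informal).** *Let $d,\alpha\ge2$ be integers, not both equal to $2$, and let $f\in W^{\alpha,\infty}(\mathcal M)$ be $\Lambda$-Lipschitz. For each $k\in\{0,1\}$, a ConvResNet with $\tilde M$ blocks and $\tilde J$ channels, up to logarithmic factors, yields $\tilde f$ with*
$$\|\tilde f-f\|_{W^{k,\infty}(\mathcal M)}\le{\sf const}\cdot(\tilde M\tilde J)^{-\frac{2(\alpha-k)}{d}}$$
*and*
$$|\tilde f(x)-\tilde f(x')|\le\Lambda|x-x'|\qquad\text{for all }x,x'\in\mathbb R^D.$$
*The exponent cannot be improved, even if the Lipschitz condition is dropped.*

Two difficulties separate this from unconstrained approximation. First, the extension is forced along every chord on which $f$ has slope $\Lambda$, and such chords can fill an open set. If $\mathcal M$ is a sphere and $f$ is the distance to an exterior point, the extension is unique in the whole ball. Hence we cannot simply cut the network off outside a neighborhood of $\mathcal M$.

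Second, at the accuracy of Theorem 1, McShane's formula is a minimum over $(\tilde M\tilde J)^2$ polynomial patches. The network has only about $\tilde M\tilde J$ neurons. It can store these patches, but it cannot evaluate them all. We construct a different extension, for which the patches that matter at a point lie along one line that is cheap to find.

**Related work.** Rates governed by the intrinsic dimension were proved by Chen et al. (2019) and Schmidt-Hieber (2019), among others. Doubled exponents in width and depth were obtained on cubes by Yarotsky (2018) and Lu et al. (2021), and for first derivatives by Yang et al. (2023). Nagler and Langer (2026) prove the uniform rate $(\text{width}\times\text{depth})^{-2\alpha/d}$ on sets of Minkowski dimension $d$. Zhou and Shi (2025, 2026) treat higher Sobolev norms on manifolds, and Cloninger and Klock (2021) treat uniform approximation on a tube around a manifold. These results do not preserve the ambient Lipschitz constant.

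Under an exact Lipschitz constraint, Eckstein (2020) proves density. Hong and Kratsios (2024) preserve the constant of a Lipschitz function on $[0,1]^D$ with $O(\epsilon^{-D})$ parameters. Petersen and Zech (2024, Theorem 9.6) interpolate finite data with the optimal $\ell_1$ Lipschitz constant and width proportional to the number of points. On an $\epsilon$-net of $\mathcal M$, that method takes about $\epsilon^{-d}$ neurons, whereas Theorem 1 takes about $\epsilon^{-d/(2\alpha)}$. Jiao et al. (2023) and Shi et al. (2026) study bounds on weight norms, a different constraint. To our knowledge, no earlier result combines the optimal intrinsic rate with the exact ambient constant.

**Notations:** We write $|\cdot|$ for the Euclidean norm and $B_r(c)$ for a closed ball. Constants, including those in $O(\cdot)$, $\asymp$ and $\mathrm{poly}(\cdot)$, may depend on $\mathcal M,D,\alpha,\Lambda$. They do not depend on $f$ or on the network size.

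## 2 Preliminary

### 2.1 Sobolev and Lipschitz Functions

On a compact smooth manifold, we define $W^{k,\infty}(\mathcal M)$ through a fixed finite atlas and a smooth partition of unity. Different choices give equivalent norms. For $g:E\to\mathbb R$ with $E\subset\mathbb R^D$, put
$$\mathrm{Lip}_E(g)=\sup_{x\ne y\in E}\frac{|g(x)-g(y)|}{|x-y|}.$$
Translates, minima and maxima of $1$-Lipschitz functions on $\mathbb R^D$ are $1$-Lipschitz.

### 2.2 Convolutional Residual Networks

We use the architecture of Liu et al. (2022). The input $x\in\mathbb R^D$ is the first column of an otherwise zero matrix, whose columns are called channels. A convolutional layer sends $Z$ to $\mathrm{ReLU}(\mathcal W*Z+B)$, where
$$(\mathcal W*Z)_{i,j}=\sum_{k,l}\mathcal W_{j,k,l}Z_{i+k-1,l}$$
and rows beyond $D$ are zero. A residual block adds to $Z$ the output of a composition of such layers. The network returns an affine function of the last matrix.

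The class $\mathcal C(M,L,J,K,\kappa_1,\kappa_2)$ has $M$ blocks, at most $L$ layers per block, at most $J$ channels and filter size at most $K$. Its convolutional parameters are bounded by $\kappa_1$, and its output parameters by $\kappa_2$.

## 3 Approximation on Manifold under Lipschitz Constraint

**Assumption 1.** $\mathcal M$ is a compact smooth $d$-dimensional submanifold of $\mathbb R^D$ without boundary, contained in $(-R,R)^D$ for some $R\ge1$.

**Assumption 2.** For an integer $\alpha\ge2$ and some $\Lambda>0$, the target satisfies $\|f\|_{W^{\alpha,\infty}(\mathcal M)}\le1$ and $\mathrm{Lip}_{\mathcal M}(f)\le\Lambda$.

Equality $\mathrm{Lip}_{\mathcal M}(f)=\Lambda$ is allowed, and we do not assume that $f$ has a smooth $\Lambda$-Lipschitz extension.

**Theorem 2.** *Suppose Assumption 1 holds, $d\ge2$ and $(d,\alpha)\ne(2,2)$. For positive integers $K\in[2,D]$, $\tilde M$ and $\tilde J$, put $N=\tilde M\tilde J$ and $\ell=\log_2(2N)$. There are*
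$$M\le\tilde M\,\mathrm{poly}(\ell),\qquad J\le\tilde J\,\mathrm{poly}(\ell)$$
*such that, for each $k\in\{0,1\}$ and each $f$ satisfying Assumption 2, some $\tilde f\in\mathcal C(M,2,J,K,2,1)$ satisfies*
$$\|\tilde f-f\|_{W^{k,\infty}(\mathcal M)}\le CN^{-\frac{2(\alpha-k)}d},\qquad\mathrm{Lip}_{\mathbb R^D}(\tilde f)\le\Lambda.$$
*If $d=\alpha=2$, this holds with any fixed exponent smaller than $2(\alpha-k)/d$. If $d=1$, it holds with the exponent $\alpha-k$.*

The proof, in Appendix A, gives the same result for fully connected networks of depth $M$ and width $J$. The standard VC-dimension argument gives a matching lower bound (Appendix B).

**Theorem 3.** *For every architecture $\mathcal C(M,L,J,K,\infty,\infty)$ and $k\in\{0,1\}$, there is $f$ satisfying Assumption 2 such that every $\tilde f$ in the class has*
$$\|\tilde f-f\|_{W^{k,\infty}(\mathcal M)}\ge c\big((MLJ)^2\log(2MLJ)\big)^{-\frac{\alpha-k}d}.$$

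**Size needed for smoothness.** For $d\ge2$ and $(d,\alpha)\neq(2,2)$, uniform error $\epsilon$ on $\mathcal M$ requires $MJ\approx\epsilon^{-d/(2\alpha)}$. Up to logarithms, this size already permits the best possible ambient Lipschitz constant, for every ratio of depth to width.

**Robustness off the manifold.** Let $(x,y)$ be distributed on $\mathcal M\times\mathbb R$, and let the loss be $L_{\rm loss}$-Lipschitz in its first argument. Define the adversarial risk
$$\mathcal R(g,r)=\mathbb E\sup_{x'\in B_r(x)}\mathrm{loss}(g(x'),y),$$
where the ball is taken in $\mathbb R^D$.

**Corollary 4.** *For $d\ge2$ and $(d,\alpha)\ne(2,2)$, the network of Theorem 2 with $k=0$ satisfies, for all $r\ge0$,*
$$\mathcal R(\tilde f,r)\le\mathcal R(f,0)+L_{\rm loss}\big(\Lambda r+CN^{-2\alpha/d}\big).$$

Indeed, $|\tilde f(x')-f(x)|\le\Lambda r+CN^{-2\alpha/d}$ whenever $x\in\mathcal M$ and $x'\in B_r(x)$.

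**Limitations.** The constants in our proof grow at least exponentially in $D$, while the width in Liu et al. (2022) is linear in $D$. The Lipschitz bound concerns the function computed by the network, not a product of layer norms. As in other constructions with doubled exponents, the weights carry a number of digits proportional to $\tilde M$.

## 4 Proof Sketch

Take $\Lambda=1$.

**Step 1: Upper and lower envelopes.** At resolution $h$, we describe $\mathcal M$ and $f$ by $O(h^{-d})$ polynomial patches. These give $1$-Lipschitz envelopes $l\le u$. Every function between them has error $O(h^\alpha)$ on $\mathcal M$. At $h=N^{-1/d}$, the network can evaluate every patch, which gives a coarse extension $G$.

**Step 2: Localization to a line.** We would like to clamp $G$ between finer envelopes. A point $y$ can affect the result at $x$ only if $G$ has slope almost $1$ on $[y,x]$. If that segment can be continued past $x$ with almost the same slope, its direction is nearly unique. If it cannot, many directions may compete.

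We therefore replace $G$ by a nearby $1$-Lipschitz function $S$. Roughly, $S$ is lower near the upper ends of such segments and higher near their lower ends. The envelope that would be expensive at $x$ then becomes inactive, and all remaining patches lie near one line.

**Step 3: Retrieval along the line.** Segments of slope almost $1$ cannot cross at a large angle. Consequently, we can sort the patches by segment while storing each one only $O(\log N)$ times. Each segment carries $O(N)$ patches, which the network can fetch and evaluate. Two rounds of refinement reach $h=N^{-2/d}$.

**Step 4: Derivatives and implementation.** A correction near $\mathcal M$ handles $k=1$. The network chooses patches using a rounded input and evaluates them at the true input. It computes the resulting Lipschitz function exactly.

Several ingredients are borrowed. The noncrossing of segments is familiar from Monge's transport problem (Caffarelli et al., 2002). Repeated clamping is modeled on insertion theorems (Tong, 1952), and extrema over balls appear in tug-of-war games (Peres et al., 2009). We also use the regularization of Lasry and Lions (1986), bit extraction (Siegelmann and Sontag, 1995; Bartlett et al., 2019), and the median device of Lu et al. (2021). The new parts are the function $S$ and its combination with the retrieval scheme.

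## 5 Conclusion

ConvResNets can approximate a smooth function on a manifold at the optimal intrinsic rate while keeping its exact Lipschitz constant on the whole ambient space. We leave open the optimal rate for curves, the case $\alpha=1$, perturbations measured in $\ell_\infty$, and constants polynomial in $D$.

## References

- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- Caffarelli, L., Feldman, M. and McCann, R. (2002). Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *J. Amer. Math. Soc.* 15.
- Chen, M., Jiang, H., Liao, W. and Zhao, T. (2019). Efficient approximation of deep ReLU networks for functions on low dimensional manifolds. *NeurIPS*.
- Cloninger, A. and Klock, T. (2021). A deep network construction that adapts to intrinsic dimensionality beyond the domain. arXiv:2008.02545.
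- Eckstein, S. (2020). Lipschitz neural networks are dense in the set of all Lipschitz functions. arXiv:2009.13881.
- Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.
- Hong, R. and Kratsios, A. (2024). Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335.
- Jiao, Y., Wang, Y. and Yang, Y. (2023). Approximation bounds for norm constrained neural networks with applications to regression and GANs. arXiv:2201.09418.
- Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* 55.
- Liu, H., Chen, M., Er, S., Liao, W., Zhang, T. and Zhao, T. (2022). Benefits of overparameterized convolutional residual networks: Function approximation under smoothness constraint. arXiv:2206.04569.
- Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53.
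- McShane, E. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.
- Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.
- Peres, Y., Schramm, O., Sheffield, S. and Wilson, D. (2009). Tug-of-war and the infinity Laplacian. *J. Amer. Math. Soc.* 22.
- Petersen, P. and Zech, J. (2024). Mathematical theory of deep learning. arXiv:2407.18384.
- Schmidt-Hieber, J. (2019). Deep ReLU network approximation of functions on a manifold. arXiv:1908.00695.
- Shi, J., Chen, Z., Huang, J. and Wang, H. (2026). Optimal deep nonparametric regression with uniformly bounded Lipschitz constants. arXiv:2611.23979.
- Siegelmann, H. and Sontag, E. (1995). On the computational power of neural nets. *J. Comput. System Sci.* 50.
- Tong, H. (1952). Some characterizations of normal and perfectly normal spaces. *Duke Math. J.* 19.
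- Yang, Y., Yang, H. and Xiang, Y. (2023). Nearly optimal VC-dimension and pseudo-dimension bounds for deep neural network derivatives. *NeurIPS*.
- Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.
- Zhou, H. and Shi, L. (2025). Expressive power of deep networks on manifolds: Simultaneous approximation. arXiv:2509.09362.
- Zhou, H. and Shi, L. (2026). Simultaneous CNN approximation on manifolds with applications to boundary value problems. arXiv:2605.04126.

# Appendix

## A Proof of Theorem 2

After dividing by $\Lambda$, we may assume $\mathrm{Lip}_{\mathcal M}(f)\le1$ and $\|f\|_{W^{\alpha,\infty}(\mathcal M)}=O(1)$. We may also assume that $N$ is large, since otherwise $\tilde f=0$ suffices.

**Resolutions.** We fix an integer $m\ge0$ and powers of two $h_0\ge\dots\ge h_m$. For $n<m$, let $w_n$ be the least power of two with $w_n\ge\max\{h_n^{\alpha/2},h_{n+1}\}$. We require
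$$h_0^{-d}=O(N),\qquad h_m^{-d}=O(N^2),\qquad w_n^{d-1}h_{n+1}^{-d}=O(N).\tag{1}$$
We will obtain the error $O(h_m^{\alpha-k})$.

In the main case, take $m=2$ and $(h_0,h_1,h_2)\asymp(N^{-1/d},N^{-3/(2d)},N^{-2/d})$.

- If $\alpha\ge3$, then $w_n\asymp h_{n+1}$. The last quantity in (1) is $O(N^{2/d})=O(N)$.
- If $\alpha=2$, that quantity has order $N^{1/2+1/d}$ for $n=0$ and $N^{1/2+3/(2d)}$ for $n=1$. Both are $O(N)$ when $d\ge3$.

For $d=\alpha=2$, take $h_n\asymp N^{-1+2^{-n-1}}$ and $m$ as large as the desired exponent requires. For $d=1$, take $m=0$ and $h_0\asymp1/N$.

**Networks.** Until the last step, networks are fully connected ReLU networks with weights bounded by $2^{\mathrm{poly}(\ell)}$. A network is *small* if its width and depth are $\mathrm{poly}(\ell)$. It is *admissible* if its width is $\tilde J\,\mathrm{poly}(\ell)$ and its depth is $\tilde M\,\mathrm{poly}(\ell)$. Running $\mathrm{poly}(\ell)$ admissible networks in sequence, while carrying $\mathrm{poly}(\ell)$ numbers, gives an admissible network.

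Small networks perform the following operations exactly:

- any $\mathrm{poly}(\ell)$-time computation on bits, by simulating a Boolean circuit;
- linear combinations, minima and maxima of $\mathrm{poly}(\ell)$ reals;
- multiplication of a number in $[0,1]$ by a bit, which is their minimum;
- binary expansion of an integer of size $2^{O(\ell)}$, by successive comparisons.

The proofs of Lemmas 5, 6 and 9 are in Appendix D. Those of Lemmas 7 and 8 are in Appendix C.

**Step 1: Upper and lower envelopes.** Let $\pi$ be the nearest-point projection onto $\mathcal M$, which is smooth on a fixed tubular neighborhood. There put $\bar f=f\circ\pi$ and $\nu(x)=x-\pi(x)$.

For $h=h_n$, put $\rho=Dh$. The *centers* of level $n$ are the points of $h\mathbb Z^D$ within $\rho$ of $\mathcal M$. Every point of $\mathcal M$ is within $\rho$ of a center. A ball of radius $w\ge h$ contains $O((w/h)^d)$ centers.

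Take the Taylor polynomials of degree $\alpha-1$ of $\bar f$ and $\nu$ at a center $c$, and round their coefficients to $O(\ell)$ bits. This gives $p_c$ and $\nu_c$ with
$$|p_c-\bar f|\le\sigma,\qquad|\nu_c-\nu|\le\sigma,\qquad|\nabla p_c-\nabla\bar f|\le\sigma/h\qquad\text{on }B_{4\rho}(c),$$
where $\sigma=\sigma_n\asymp h_n^\alpha$ is a power of two, nonincreasing in $n$. Define
$$E_c=\{y\in B_{4\rho}(c):|\nu_c(y)|\le2\sigma\}.$$
This set contains every point of $B_{4\rho}(c)$ within $\sigma$ of $\mathcal M$, and all its points are within $3\sigma$ of $\mathcal M$.

A *patch function* has the form
$$U(x)=\min_{y\in E_c}\{p(y)+|x-y|\},$$
where $p$ has degree at most $\alpha$ and rational coefficients of $O(\ell)$ bits. Its *code* lists $c,\rho,\sigma,\nu_c,p$.

Put $\zeta=\sigma_m/2$ and $\Omega_m=[-2R,2R]^D$. Put $\Omega_n=C_D\Omega_{n+1}$, where $C_D$ depends only on $D$ and comes from Lemmas 7 and 8. For a mesh size $\delta$, an *input pair* in a cube $\Omega$ consists of $\bar x\in\Omega\cap\delta\mathbb Z^D$, given in binary, and $x\in\mathbb R^D$ with $\|x-\bar x\|_\infty\le\delta$.

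**Lemma 5.** *There is a power of two $\delta\le\zeta/\sqrt D$, with $\log(1/\delta)=O(\ell)$, such that every patch function $U$ has a $1$-Lipschitz approximation $\hat U:\mathbb R^D\to\mathbb R$ with the following properties.*

1. *$|\hat U-U|\le\zeta$ on $2\Omega_0$, and $\hat U(\delta\mathbb Z^D)\subset\delta^3\mathbb Z$.*
2. *If $U-\langle v,\cdot\rangle$ is $\beta$-Lipschitz on $B_\zeta(x)$, then $\hat U-\langle v,\cdot\rangle$ is $(\beta+\zeta)$-Lipschitz near $x$.*
3. *One small network maps the code of $U$ and any input pair in $\Omega_0$ to $\hat U(x)$.*

We call $G$ *computable on $\Omega$* if $G(\delta\mathbb Z^D)\subset\delta^3\mathbb Z$, $|G|=O(1)$ on $\Omega$, and an admissible network maps every input pair in $\Omega$ to $G(x)$. Taking $x=\bar x$ then also gives $G(\bar x)$ in binary.

Let $u_c=\hat U+5\sigma$, where $U$ is formed with $p=p_c$. Let $-l_c$ be the same function formed with $p=-p_c$. Projecting the minimizer in $U(x)$ onto $\mathcal M$ shows that, for each $x\in2\Omega_0$, there are $y,y'\in\mathcal M$ within $O(h)$ of $c$ with
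$$u_c(x)\ge f(y)+|x-y|,\qquad l_c(x)\le f(y')-|x-y'|.\tag{2}$$
Also $u_c\le f+7\sigma$ and $l_c\ge f-7\sigma$ on $\mathcal M\cap B_\rho(c)$.

Put $u^n=\min_cu_c$ and $l^n=\max_cl_c$, over the centers of level $n$, and put $\gamma_n=8\sigma_n$. Since $f$ is $1$-Lipschitz,
$$l^n\le u^n\ \text{ on }2\Omega_0,\qquad f-\gamma_n\le l^n\le u^n\le f+\gamma_n\ \text{ on }\mathcal M.\tag{3}$$

**Lemma 6.** *Consider a nonempty table of at most $N^2\mathrm{poly}(\ell)$ labeled records, each of $\mathrm{poly}(\ell)$ bits including its label. Suppose each label occurs $O(N)$ times, and let $\Psi(\text{record},z)$ be a small network. Given a label and $z$, an admissible network returns the minimum of $\Psi(\cdot,z)$ over a nonempty set of records that contains all records with that label.*

There are $O(N)$ centers of level $0$. Giving them one label shows that $G_0=u^0$ is computable on $\Omega_0$.

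**Step 2: Localization to a line.** In the next two lemmas, $\Omega$ is a fixed cube centered at the origin with side at least $2$. The function $G$ is $1$-Lipschitz on $\mathbb R^D$ and computable on $C_D\Omega$. Write
$$\bar\Delta(x,y)=|x-y|-|G(x)-G(y)|.$$

**Lemma 7.** *Let $\gamma\in[\zeta,1]$ be a power of two. There are a $1$-Lipschitz function $S$, computable on $\Omega$, and an admissible network mapping $\bar x$ to a nonzero integer vector $q$ of $O(\ell)$ bits, with the following property. If $(\bar x,x)$ is an input pair in $\Omega$ and $y\in\Omega$ satisfies*
$$G(y)+|x-y|\le S(x)+\gamma\quad\text{or}\quad G(y)-|x-y|\ge S(x)-\gamma,\tag{4}$$
*then $\mathrm{dist}(y,\bar x+\mathbb Rq)=O(\sqrt\gamma)$ and $\bar\Delta(\bar x,y)=O(\gamma)$.*

**Step 3: Retrieval along the line.**

**Lemma 8.** *Let $w\in[\delta,1]$ be a power of two and let $C'$ be a constant. There is a family $\mathcal S$ of segments of length $O(1)$, with endpoints in $w\mathbb Z^D$, with the following properties.*

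1. *Every ball of radius $O(w)$ meets $O(\ell)$ members of $\mathcal S$.*
2. *An admissible network maps $(\bar x,q)$ to $O(\ell)$ members of $\mathcal S$. Every $y\in\Omega$ with $\mathrm{dist}(y,\bar x+\mathbb Rq)\le C'w$ and $\bar\Delta(\bar x,y)\le C'w^2$ lies within $O(w)$ of one of them.*

Suppose $G_n$ is $1$-Lipschitz, computable on $\Omega_n$, and within $\gamma_n$ of $f$ on $\mathcal M$. This holds for $n=0$. Let $S_n$ be given by Lemma 7 with $G=G_n$, $\gamma=\gamma_n$ and $\Omega=\Omega_{n+1}$. Define
$$G_{n+1}=\max\{l^{n+1},\min\{u^{n+1},S_n\}\}.\tag{5}$$
This function is $1$-Lipschitz, and by (3) it is within $\gamma_{n+1}$ of $f$ on $\mathcal M$. We show that it is computable on $\Omega_{n+1}$. The conditions on its values are inherited, so it remains to construct the network.

Call a center $c$ of level $n+1$ *active* at $x$ if $u_c(x)\le S_n(x)$ or $l_c(x)\ge S_n(x)$. Since $l^{n+1}\le u^{n+1}$, the value of (5) is unchanged when the envelopes are taken over any sets of centers containing the active ones.

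By (2), an active center is within $O(h_{n+1})$ of a point $y\in\mathcal M$ satisfying (4). Apply Lemma 8 with $w=w_n$. Since $\gamma_n=O(w_n^2)$ and $h_{n+1}\le w_n$, every active center lies within $C''w_n$ of one of the returned segments, for a constant $C''$.

For each segment in $\mathcal S$ and each center within $C''w_n$ of it, store the codes of $u_c$ and $l_c$, labeled by that segment. By Lemma 8(1) and (1), there are $O(\ell h_{n+1}^{-d})=O(\ell N^2)$ records. The neighborhood of a segment is covered by $O(1/w_n)$ balls of radius $O(w_n)$. Hence each label occurs
$$O\big(w_n^{-1}(w_n/h_{n+1})^d\big)=O(N)$$
times. Lemmas 5–8 now evaluate (5), using $O(\ell)$ table queries.

After $m$ rounds, $G=G_m$ is $1$-Lipschitz, computable on $\Omega_m$, and has error $O(h_m^\alpha)$ on $\mathcal M$.

**Step 4: Derivatives and implementation.** For $k=1$ we modify $G$. All patches below have level $m$. Put $\eta=\sigma/h\asymp h_m^{\alpha-1}$ and
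$$P_c(y)=p_c(y)+3\sigma|y-c|^2/\rho^2.$$
On $B_{4\rho}(c)$ we have $|\nabla(P_c-\bar f)|=O(\eta)$. On the $3\sigma$-neighborhood of $\mathcal M$, the map $\pi$ is $\tau/(\tau-3\sigma)$-Lipschitz, where $\tau$ is the reach (Federer, 1959, Theorem 4.8). Thus $P_c$ is $\lambda$-Lipschitz on $E_c$, where $\lambda=1+C_1\eta\le2$ for an integer constant $C_1\ge10$. Consequently,
$$V_c(x)=\min_{y\in E_c}\{P_c(y)+\lambda|x-y|\}$$
equals $P_c$ on $E_c$.

The function $U=V_c/\lambda$ is a patch function. Put $g_c=\lambda\hat U$, so that $|g_c-V_c|\le\sigma$ on $2\Omega_0$. Define the $\lambda$-Lipschitz function
$$H=\min\{G+20\sigma,\ \min_cg_c\}.$$

Let $x\in\mathcal M$. A center within $\rho$ of $x$ gives $H(x)\le f(x)+5\sigma<G(x)+20\sigma$. Let $c$ be any center with $g_c(x)=H(x)$, and let $y$ attain $V_c(x)$. Then
$$f(x)+6\sigma\ge V_c(x)\ge f(x)-4\sigma+3\sigma|y-c|^2/\rho^2+(\lambda-1)|x-y|.$$
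This gives $|H(x)-f(x)|\le5\sigma$, $|y-c|\le2\rho$ and $|x-y|\le\rho$. In particular, $B_\zeta(x)\subset E_c$.

On that ball, $\nabla V_c=\nabla P_c=\nabla\bar f(x)+O(\eta)$. By Lemma 5(2), $g_c-\bar f$ is $O(\eta)$-Lipschitz near $x$. Near $x$, the function $H$ is the minimum of these $g_c$, so the same holds for $H-\bar f$. Therefore $H/\lambda$ is $1$-Lipschitz and
$$\|H/\lambda-f\|_{W^{1,\infty}(\mathcal M)}=O(h_m^{\alpha-1}).$$

For general $x$, the minimizer $y$ satisfies $V_c(x)\ge G(x)-12\sigma+(\lambda-1)|x-y|$. Hence $g_c(x)\le G(x)+20\sigma$ forces $|x-c|=O(h)$ on $2\Omega_0$. Only $O(1)$ grid points near $\bar x$ can therefore contribute. Lemma 6, with records labeled by their centers, gives an admissible network for $H$.

Finally, let $\mathrm{clip}$ be the projection onto $[-R,R]^D$. It is $1$-Lipschitz and is the identity near $\mathcal M$.

**Lemma 9.** *If an admissible network maps each input pair in $\Omega_m$ to $F(x)$, then $F\circ\mathrm{clip}\in\mathcal C(M,2,J,K,2,1)$ with $M\le\tilde M\,\mathrm{poly}(\ell)$ and $J\le\tilde J\,\mathrm{poly}(\ell)$.*

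Apply this with $F=\Lambda G$ for $k=0$, and with $F=\Lambda H/\lambda$ for $k=1$. ∎

## B Proof of Theorem 3

The maps $(x,x')\mapsto\tilde f(x)-\tilde f(x')$ belong to one fully connected ReLU architecture with $O(ML)$ layers and $O(MLJ^2)$ weights. An architecture with $P$ weights and $H$ layers has VC-dimension $O(PH\log P)$ (Bartlett et al., 2019). Here this gives the bound $V=O((MLJ)^2\log(2MLJ))$.

Take $h$ to be a small constant times $V^{-1/d}$. Choose more than $V$ points $x_i\in\mathcal M$ that are $8h$-separated. Choose $x_i'\in\mathcal M$ at geodesic distance $2h$ from $x_i$, so that $h<|x_i-x_i'|\le2h$.

Let $\psi$ be smooth, supported in the unit ball, with $\psi(0)=1$. For a small constant $c_0$, all the functions
$$f_\omega(x)=c_0h^\alpha\sum_i\omega_i\psi((x-x_i)/h),\qquad\omega_i\in\{-1,1\},$$
satisfy Assumption 2. Moreover, $f_\omega(x_i)-f_\omega(x_i')=c_0\omega_ih^\alpha$.

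If $\|\tilde f-f_\omega\|_{W^{k,\infty}(\mathcal M)}<c_1h^{\alpha-k}$ with $c_1$ small, then $\tilde f(x_i)-\tilde f(x_i')$ has sign $\omega_i$ for every $i$. This cannot be achieved for every $\omega$. ∎

## C Proofs of the Geometric Lemmas

Put $\Delta(x,y)=G(y)+|x-y|-G(x)\ge0$, so that $\bar\Delta(x,y)=\min\{\Delta(x,y),\Delta(y,x)\}$. We use two elementary facts.

**(F1)** *Suppose $|z-x|,|x-y|\ge r$ and $\Delta(z,x)+\Delta(x,y)\le\beta$. Then the unit directions $e,e'$ of $z-x$ and $x-y$ satisfy $|e-e'|^2\le4\beta/r$.*

To see this, put $a=|z-x|$ and $b=|x-y|$. Then $a+b-|z-y|\le\beta$, so
$$ab|e-e'|^2=(a+b)^2-|z-y|^2\le2(a+b)\beta.$$

**(F2)** *Divide $[y,x]$ into at most three parts of length at least $b$, and move the interior division points by at most $w$. The resulting polygon $y=y_0,\dots,y_p=x$ satisfies*
$$\sum_i\Delta(y_i,y_{i-1})\le\Delta(x,y)+6w^2/b.$$

Indeed, the sum equals $\Delta(x,y)$ plus the excess length of the polygon. Apply
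$$|v+\xi|\le|v|+\langle v/|v|,\xi\rangle+|\xi|^2/(2|v|)$$
to each edge, with $|\xi|\le2w$. The linear terms telescope.

### C.1 Proof of Lemma 7

**Construction.** Let $r_j=2^j\gamma$ for $0\le j\le j_1$, where $j_1=O(\ell)$ is the first index with $r_{j_1}\ge\mathrm{diam}(\Omega)+1$. Put
$$\mathcal E_j=\{q/|q|:\ q\in\mathbb Z^D,\ \|q\|_\infty=2^{\lceil j/2\rceil}\}.$$
Every unit vector is within $O(2^{-j/2})$ of $\mathcal E_j$. A cap of radius $O(2^{-j/2})$ contains $O(1)$ of its elements, and these can be listed in time $\mathrm{poly}(\ell)$.

For $e\in\mathcal E_j$, round the coordinates of $r_je$ toward zero to get $v_j(e)\in\gamma\mathbb Z^D$. Define
$$a_j^+(x,e)=r_j+G(x)-G(x+v_j(e)),\qquad a_j^-(x,e)=r_j-G(x)+G(x-v_j(e)).$$
These are nonnegative. They are within $\sqrt D\gamma$ of $\Delta(x+r_je,x)$ and $\Delta(x,x-r_je)$, respectively.

If $|x-y|\ge2r_j$, apply (F2) with $b=r_j$ and $w=O(r_j2^{-j/2})=O(\sqrt{\gamma r_j})$. For a positive integer constant $C_2$, this gives
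$$\min_ea_j^-(x,e)\le\Delta(x,y)+C_2\gamma,\qquad\min_ea_j^+(x,e)\le\Delta(y,x)+C_2\gamma.\tag{6}$$

Put $t=(C_2+2)\gamma$ and $A_j^\pm(x)=\min\{2t,\min_ea_j^\pm(x,e)\}$. Starting from $s_{j_1+1}=0$, define
$$s_j=\min\{t-A_j^+,\ \max\{A_j^--t,\ s_{j+1}\}\},\qquad S=G+s_0.\tag{7}$$
Up to additive constants in each term, $G-A_j^+$ is a maximum of translates of $G$, and $G+A_j^-$ is a minimum of such translates. By downward induction, every $G+s_j$ is $1$-Lipschitz and maps $\delta\mathbb Z^D$ into $\delta^3\mathbb Z$. Also $|s_j|\le t$.

Call the scale $j$ *open* at $x$ if both $A_j^+(x)$ and $A_j^-(x)$ are less than $2t$. If $j$ is not open, then $s_j=t-A_j^+$, whatever the value of $s_{j+1}\in[-t,t]$.

**Claim.** *If $y$ satisfies (4) and $|x-y|\ge2r_j$, then the scales $0,\dots,j$ are open at $x$.*

The first alternative in (4) says $\Delta(x,y)\le s_0+\gamma$, which implies $s_0\ge-\gamma$. By (6), $A_i^--t<s_0$ for all $i\le j$, so $A_i^-<2t$. If $s_i\ge s_0$, then (7) forces $t-A_i^+\ge s_0$ and $s_{i+1}\ge s_0$. Induction from $i=0$ gives $A_i^+\le t+\gamma<2t$.

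The second alternative says $\Delta(y,x)\le\gamma-s_0$, which implies $s_0\le\gamma$. By (6), $t-A_i^+>s_0$ for all $i\le j$, so $A_i^+<2t$. If $s_i\le s_0$, then (7) forces $A_i^--t\le s_0$ and $s_{i+1}\le s_0$. Induction gives $A_i^-\le t+\gamma<2t$. This proves the claim.

**Evaluation.** Since $|x-\bar x|\le\gamma$, the values of $a_j^\pm$ at $x$ and $\bar x$ differ by at most $2\gamma\le t$.

Start with $\mathcal F_0=\mathcal E_0$. At scale $j$, look for $e_j^+,e_j^-\in\mathcal F_j$ with $a_j^\pm(\bar x,e_j^\pm)\le3t$. Stop if either is missing. Otherwise say that the scale is *passed*. If $j<j_1$, let $\mathcal F_{j+1}$ consist of the elements of $\mathcal E_{j+1}$ within $C_32^{-j/2}$ of $e_j^+$ or $e_j^-$.

For a large constant $C_3$, every visited set $\mathcal F_j$ contains all $e\in\mathcal E_j$ with $\min\{a_j^+(x,e),a_j^-(x,e)\}<2t$. Indeed, suppose $a_{j+1}^\pm(x,e)<2t$. Since $a_j^\mp(x,e_j^\mp)\le4t$, fact (F1) gives
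$$|e-e_j^\mp|^2=O(\gamma/r_j)=O(2^{-j}).$$

Hence $A_j^\pm(x)$ can be computed from $\mathcal F_j$ alone, and every visited open scale is passed. If the search stops at a scale that is not passed, that scale is not open. Later scales then do not affect $s_0(x)$, and we may use arbitrary nonempty candidate sets there. Thus $S(x)$ is computed exactly from $O(\ell)$ evaluations of $G$ on input pairs in $C_D\Omega$.

**The line.** Scale $0$ is always passed, since $a_0^\pm\le2\gamma$. Let $j_*$ be the last passed scale, and output the integer vector $q$ defining $e_{j_*}^+$.

Let $y$ satisfy (4). Then $\bar\Delta(\bar x,y)\le t+3\gamma$. The distance estimate is clear if $|x-y|<2\gamma$. Otherwise choose $j$ with $2r_j\le|x-y|<4r_j$. The claim gives $j_*\ge j$.

By (F1), in the first alternative the direction of $x-y$ is within $O(\sqrt{\gamma/r_j})$ of $e_{j_*}^+$. In the second, the direction of $y-x$ is that close to $e_{j_*}^-$. Fact (F1) also gives $|e_{j_*}^+-e_{j_*}^-|=O(\sqrt{\gamma/r_j})$. In both cases,
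$$\mathrm{dist}(y,\bar x+\mathbb Rq)=O(\sqrt{\gamma r_j}+\gamma)=O(\sqrt\gamma).\qquad∎$$

### C.2 Proof of Lemma 8

Let $b\in[w,1]$ be a power of two. A segment $[z,z']$ with endpoints in $w\mathbb Z^D$ has *scale* $b$ if, for some coordinate $i$,
$$z_i\in b\mathbb Z,\qquad z_i'=z_i+b,\qquad\|z'-z\|_\infty\le2b.$$
Let $\mathcal S$ consist of those segments, of all scales, for which
$$\bar\Delta(2z-z',\,2z'-z)\le C_4w^2/b.\tag{8}$$
The constant $C_4$ is chosen in Part 2. Condition (8) concerns the segment extended to three times its length.

**Part 1.** Fix a point $y$, a constant $C$ and a scale $b$. It suffices to show that $O(1)$ segments of scale $b$ satisfying (8) pass within $Cw$ of $y$. If $b\le2Cw$, this follows by counting grid points.

Otherwise, name the ends of a tripled segment $z^-,z^+$ so that $G(z^+)\ge G(z^-)$. Both are at distance at least $b/2$ from $y$. By (8) and (F2),
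$$\Delta(z^+,y)+\Delta(y,z^-)=O(w^2/b).$$
Given two such segments, apply (F1) to $y$, the upper end of one, and the lower end of the other. Their directions agree up to $O(w/b)$.

There are $O(1)$ choices of $i$ and $z_i$. Once these are fixed, the slopes $(z'-z)/b$ agree up to $O(w/b)$. As the segments all pass within $Cw$ of $y$, their endpoints agree up to $O(w)$. This leaves $O(1)$ choices.

**Part 2.** Choose $i$ with $|q_i|$ largest, and parametrize the line $\bar x+\mathbb Rq$ by its $i$-th coordinate. For a half-open dyadic interval $I$ of length $b\in[w,1]$, take the part of the line over $I$ and round its endpoints to $w\mathbb Z^D$. This gives a segment of scale $b$. Call $I$ *good* if that segment satisfies (8).

Intervals of length $w$ are good if $C_4\ge6\sqrt D$. The maximal good intervals therefore partition $\mathbb R$.

Starting at $\bar x_i$, list $C_5\ell$ consecutive maximal good intervals in each direction, stopping on leaving the projection of $\Omega$. Output their segments. Each interval is found by testing the $O(\ell)$ dyadic ancestors of an interval of length $w$. In total, this takes $O(\ell^2)$ evaluations of $G$ at grid points of $C_D\Omega$.

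Let $y$ be as in the lemma, and let $I_y$ be the closed interval between $\bar x_i$ and $y_i$. Points of $[\bar x,y]$ and of the line with equal $i$-th coordinates are within $O(w)$ of each other.

Suppose the concentric dilate $5I$ lies in $I_y$. The ends of the tripled segment of $I$ are then within $O(w)$ of two points that divide $[\bar x,y]$ into parts of length at least $b$. By (F2), the left side of (8) is at most $C'w^2+O(w^2/b)$. So $I$ is good once $C_4$ is large.

Cover each point of $I_y$ by the largest such $I$ containing it, or by an interval of length $w$ if there is none. An interval of length $b<1$ in this cover lies within $O(b)$ of an endpoint of $I_y$. The cover thus has $O(1)$ intervals of each length, and $O(\ell)$ in total.

It follows that $I_y$ meets $O(\ell)$ maximal good intervals. For large $C_5$, one of the listed intervals contains $y_i$, and its segment passes within $O(w)$ of $y$. ∎

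## D Proofs of the Network Lemmas

### D.1 Proof of Lemma 5

For a small power of two $\mu$, define
$$V(x)=\sup_a\inf_b\Big\{U(x+a+b)+\frac{|b|^2}{4\mu}-\frac{|a|^2}{2\mu}\Big\}.$$
Since $U$ is $1$-Lipschitz, we may restrict to $|a|\le2\mu$ and $|b|\le4\mu$. Hence $V$ is $1$-Lipschitz and $|V-U|\le\mu$. A Lipschitz bound for $U-\langle v,\cdot\rangle$ on $B_\zeta(x)$ passes to $V-\langle v,\cdot\rangle$ on $B_{\zeta-6\mu}(x)$.

By Lasry and Lions (1986), $V$ is differentiable and $\nabla V$ is $1/\mu$-Lipschitz. Their theorem is stated for bounded uniformly continuous functions. It applies here after truncation, because the formula is local.

The statement $V(x)\ge s$ is a fixed first-order formula over the reals in the code of $U$ and in $\mu,x,s$. By the Tarski–Seidenberg theorem, it is equivalent to a fixed Boolean combination of polynomial inequalities with integer coefficients. Put $\delta=\mu^2$. If $\log(1/\mu)=O(\ell)$, bisection computes $\delta^2\lfloor V(z)/\delta^2\rfloor$ in time $\mathrm{poly}(\ell)$ at any grid point $z\in2\Omega_0\cap\delta\mathbb Z^D$.

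Let $T$ interpolate these rounded values linearly on the Kuhn triangulation of $\delta\mathbb Z^D$. On each simplex, every partial derivative of $T$ is a difference quotient along an edge. Thus $|\nabla T-\nabla V|\le2D\mu$ almost everywhere.

Set $\hat U=(1-2D\mu)T$. This function is $1$-Lipschitz, its grid values lie in $\mu\delta^2\mathbb Z\subset\delta^3\mathbb Z$, and $|\nabla\hat U-\nabla V|=O(\mu)$. Since $|U|\le2^{O(\ell)}$ on $2\Omega_0$, properties 1 and 2 hold for a suitable $\mu$ with $\log(1/\mu)=O(\ell)$.

Finally, $\hat U(x)=\sum_z\hat U(z)\phi((x-z)/\delta)$, where
$$\phi(\xi)=\mathrm{ReLU}\big(1-\max\{0,\xi_1,\dots,\xi_D\}+\min\{0,\xi_1,\dots,\xi_D\}\big).$$
Only the $5^D$ grid points with $\|z-\bar x\|_\infty\le2\delta$ can contribute. Compute their values in binary, and multiply by $\phi\in[0,1]$ bit by bit. This proves property 3. ∎

### D.2 Proof of Lemma 6

Sort the records by label and divide them into *pages* of $N$ records, padding the last page by repetition. There are $N\,\mathrm{poly}(\ell)$ pages. We first minimize $\Psi$ over a page whose number is given in binary.

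Split each page into $\tilde J$ strings of $\tilde M$ records. Encode a string of bits $\beta_1\beta_2\cdots$ by the number $\sum_i\beta_i4^{-i}$. Group the pages into $\tilde M\,\mathrm{poly}(\ell)$ groups of at most $\tilde J$.

For each group, one layer computes the indicators that its pages are the requested one. Each indicator is $\mathrm{ReLU}(1-\text{Hamming distance})$. The next layer adds the encoded strings of the indicated page to $\tilde J$ accumulators, using these encodings as its $\tilde J^2$ weights. After all groups, the accumulators hold the requested page.

From an encoding $v$, the first bit is $\beta_1=\mathrm{ReLU}(12v-1)-\mathrm{ReLU}(12v-2)$, and the rest is encoded by $4v-\beta_1$. In parallel, each accumulator reads its $\tilde M$ records in turn, evaluates $\Psi$, and keeps a running minimum. Another $O(\log(2\tilde J))$ layers combine the minima. The resulting network is admissible.

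To locate a label, store a directory containing the number and last label of each page. It occupies $\mathrm{poly}(\ell)$ further pages. Scanning all of them gives the least page number whose last label is at least the requested one, or the last page if there is none. Every record with the requested label lies on that page or on the next $O(1)$ pages. Minimize over these. ∎

### D.3 Proof of Lemma 9

After clipping $x$, form the $2D+1$ roundings
$$\bar x^{(j)}=\delta\Big\lfloor\frac x\delta+\frac j{2D+1}\mathbf 1\Big\rfloor,\qquad j=0,\dots,2D.$$
Successive comparisons, implemented by steep ramps, give a small network for the bits of $\bar x^{(j)}$. It is exact unless a coordinate inside the floor is within $1/(8D+4)$ of an integer.

Each coordinate spoils at most one $j$. Run the given network on all $2D+1$ results. At least $D+1$ outputs equal $F(x)$, so their median equals $F(x)$ whatever the others are. The median is a combination of minima and maxima. We therefore have an admissible network equal to $F\circ\mathrm{clip}$ on all of $\mathbb R^D$.

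Write its output as the difference of two ReLU units. Scale each hidden layer down by $2^{\mathrm{poly}(\ell)}$ and follow it with $\mathrm{poly}(\ell)$ doubling layers. The network remains admissible, and all its weights are now at most $2$ in absolute value.

To obtain a ConvResNet, represent each real variable as the difference of two channels. With filters of size two, $D-1$ blocks copy and shift the input so that the first row holds $x_1,\dots,x_D$.

A fully connected layer $a\mapsto\Phi(a)$ is then simulated by one block with filters of size one. Its first layer computes $\Phi(a)$ and $\mathrm{ReLU}(\pm a)$. Its second computes $\mathrm{ReLU}(\Phi(a)-a)$ and $\mathrm{ReLU}(a-\Phi(a))$. The shortcut adds these to the positive and negative channels, whose difference becomes $\Phi(a)$. The output layer reads the first row with weights $\pm1$. ∎
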